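# Sharp limits on PDIP stepsize strategies with a monotone quadratic penalty safeguard

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal-dual interior point (PDIP) method of Tzallas-Regas and Rustem switches among merit functions while forbidding any increase of the quadratic penalty function. It aims at superlinear convergence with a bounded penalty parameter. We determine how much can be achieved under this safeguard by any switching rule and any stepsizes in $(0,1]$. We consider a regular solution with no active bound, under a convexity-type condition on the constraints, and runs that reach the outer side of the constraints, as every run with one unit step does. Let the penalty parameter be bounded. For a fixed barrier parameter, the best R-factor over all directions satisfying the linearized constraints is $\sqrt\chi/(1+\sqrt\chi)$, where $\chi$ is a curvature ratio. With Newton directions there is no convergence at all, apart from finite termination. If the barrier parameter may vary and the central path has a nonzero tangent, we find the best R-factor for Newton directions. It is $1/\sqrt2$ when the objective is linear and the barrier parameter tends to zero. We also obtain the exact trade-off between these factors and exponential growth of the penalty parameter.

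**Keywords:** Nonlinear programming, PDIP, switching merit functions, quadratic penalty, rate of convergence, lower bounds

## 1 Introduction

The problem under study is

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad x\ge0, \tag{NLPIP}$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $1\le m<n$. Its *barrier function* and its $l_2$ *merit function* are

$$f_\rho(x)=f(x)-\rho\sum_i\log [x]_i,\qquad \Phi(x;\sigma,\rho)=f_\rho(x)+\sigma\|h(x)\|^2 .$$

Tzallas-Regas and Rustem [11] choose among three merit functions at each iteration. To control the switching, they also require that no step increase $\Phi$ [11, (22b)]. They seek convergence, unit stepsizes near the solution and a bounded penalty parameter $\sigma$.

We ask how far any method with this safeguard can go. Let $R$ be the R-factor of the iterates and $\Gamma\ge1$ the exponential growth rate of the penalty parameter. Under Assumptions (A1)–(A3) of Section 2, and for the exterior runs defined in Section 3, we prove the following.

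1. For a fixed barrier parameter and any directions that satisfy the linearized constraints, $R\ge\min\{\sqrt\chi/(1+\sqrt\chi),\,1/\Gamma\}$.
2. For a fixed barrier parameter and bounded $\sigma$, convergence is impossible if the model matrices are bounded and lie, on the tangent space, between the true Hessian and $\tau$ times it, with $\tau<\min\{2,1+\sqrt\chi\}$.
3. If the barrier parameter tends to its limit in any manner, superlinear convergence remains impossible under the usual bounds on the matrices, unless $\Gamma=\infty$. For Newton directions and a nonzero tangent to the central path, we find the best possible $R$.

The explicit constants are all sharp. The third statement needs the bounds to be inactive at the limit, and we show that it fails otherwise.

**Remark 1.1 (Notation)** *Subscript $k$ counts all steps consecutively, so that $h_k=h(x_k)$. We write $[x]_i$ for a component, $X=\operatorname{diag}(x)$, and $\mathbf 1$ for the vector of ones. The columns of $\nabla h$ are the constraint gradients and $\|\cdot\|$ is the Euclidean norm. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$. In proofs we sometimes omit $k$ and mark the next iterate by a bar.*

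Sections 2 and 3 give the assumptions and the class of methods. Section 4 contains the basic estimates. The lower bounds are proved in Section 5 for a fixed barrier parameter and in Section 6 for a varying one. Section 7 shows that they are sharp, and Section 8 applies them to the algorithm of [11].

## 2 Primal-Dual framework

With $w=(x,y,z)$, the perturbed KKT conditions are

$$F(w;\rho)=\big(\nabla f(x)-\nabla h(x)y-z,\;\; h(x),\;\; Xz-\rho\mathbf 1\big)=0 .$$

Linearize them with a Hessian approximation $B_k$ and eliminate the step in $z$, as in [5, 11]. The primal direction $d_k$ then solves

$$N_kd_k-\nabla h(x_k)\hat y_k=-\nabla f_{\rho_k}(x_k), \tag{1a}$$
$$\nabla h(x_k)^Td_k=-h_k, \tag{1b}$$

where $N_k=B_k+X_k^{-1}Z_k$.

Fix $\rho^*\ge0$ and a pair $(x^*,y^*)$ with $x^*>0$, $h(x^*)=0$ and $\nabla f_{\rho^*}(x^*)=\nabla h(x^*)y^*$. For $\rho^*>0$ this is a KKT point of a barrier subproblem. For $\rho^*=0$ it is a KKT point of (NLPIP) with no active bound. Put

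$$g(x)=-\langle y^*,h(x)\rangle,\qquad L(x)=f_{\rho^*}(x)+g(x), \tag{2}$$

and let $H=\nabla^2L(x^*)$, $C=\nabla^2g(x^*)$, $A=\nabla h(x^*)$ and $\mathcal T=\ker A^T$. Except in Section 7.2, we assume:

**(A1)** $f$ and $h$ are twice continuously differentiable on an open convex set $\Omega\subseteq\{x>0\}$ containing $x^*$.

**(A2)** $A$ has full column rank and $H$ is positive definite on $\mathcal T$.

**(A3)** $C$ is positive definite on $\mathcal T$. For some $\beta>0$, we have $-\beta\nabla^2g\preceq\nabla^2[h]_i\preceq\beta\nabla^2g$ on $\Omega$ for all $i$.

**Remark 2.1** *If $C\succ0$, then (A3) holds on a ball around $x^*$. It also holds, on the whole positive orthant, for the barrier subproblems of any smooth convex program in slack form in which some inequality has a positive definite Hessian. Indeed, a constraint $c_i(x)+s_i=0$ has multiplier $-\rho^*/s_i^*<0$, so $\nabla^2g$ is a positive combination of the $\nabla^2c_i$. Moreover, a nonzero tangent vector has a nonzero $x$-part.*

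Let $P$ be the orthogonal projector onto $\mathcal T$. We use the seminorm $|v|=\langle Pv,HPv\rangle^{1/2}$ and the *curvature ratio*

$$\chi=\min\{\langle u,Cu\rangle:\ u\in\mathcal T,\ |u|=1\}>0. \tag{3}$$

By (A2) and the implicit function theorem, the KKT pairs of the barrier problems form a $C^1$ *central path* $(x(\rho),y(\rho))$ for $\rho$ in an open interval around $\rho^*$. Its tangent $p=x'(\rho^*)$ lies in $\mathcal T$ and satisfies $PHp=P(X^*)^{-1}\mathbf 1$. When $p\neq0$ we put

$$\chi_c=\langle p,Cp\rangle/|p|^2\ge\chi .$$

If $f$ is linear and $\rho^*=0$, then $C=H$ and both ratios equal one.

## 3 Algorithm formulation

Wächter and Biegler [13] proved a failure result for a whole class of methods, using only (1b), a stepsize in $(0,1]$ and positivity of the iterates. We borrow this way of treating all strategies at once. Their obstruction, like those in Byrd et al. [4], occurs away from any solution. Ours occurs at a regular minimizer.

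**Algorithm 1** Safeguarded iteration

> Choose $x_0\in\Omega$.
> For $k=0,1,2,\dots$
> 1. Choose $\rho_k\ge0$, $\sigma_k\ge0$ and any $d_k$ satisfying (1b).
> 2. Choose $\alpha_k\in(0,1]$ such that $x_{k+1}=x_k+\alpha_kd_k$ lies in $\Omega$ and
> $$\Phi(x_{k+1};\sigma_k,\rho_k)\le\Phi(x_k;\sigma_k,\rho_k). \tag{4}$$

The choices may use any information. Further merit functions, switches and Armijo tests only restrict them, so the algorithm of [11] is a special case.

A *run* is an infinite sequence generated by Algorithm 1. A *trajectory* is defined in the same way without (4). We use three terms for either.

- It is *exterior* if $g_k>0$ or $h_k=0$ for some $k$.
- It is *convergent* if $x_k\to x^*$ and $\{x_k\}$ is not eventually constant.
- It is *regular* if $d_k$ also solves (1a), with symmetric $N_k$ that are bounded and, for large $k$, uniformly positive definite on $\mathcal T$.

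Regularity corresponds to the standing assumptions on the matrices in [11]. Along a convergent regular trajectory, the coefficient matrices of (1) have bounded inverses for large $k$, since all their accumulation points are nonsingular. If exact Hessians are used and the primal-dual iterates converge to the solution, then $N_k\to H$.

We write $e_k=x_k-x^*$, $s_k=\alpha_kd_k$ and

$$R=\limsup_k\|e_k\|^{1/k},\qquad\Gamma=\limsup_k(1+\sigma_k)^{1/k}.$$

Superlinear convergence implies $R=0$. A bounded penalty parameter gives $\Gamma=1$.

## 4 Merit function and penalty parameter

Line searches on quadratic penalty functions with adaptive parameters were used by Rustem [10], Vanderbei and Shanno [12], and Akrotirianakis and Rustem [1]. It is classical that such a penalty is not exact when $y^*\ne0$; see Bertsekas [3]. Inexactness does not settle our question, because a monotone sequence can converge to a point that is not stationary for $\Phi$. Section 7 constructs such sequences.

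Define

$$D_k=g_{k+1}-g_k-\langle\nabla g(x_k),s_k\rangle,\qquad \Delta_k=f_{\rho_k}(x_{k+1})-f_{\rho_k}(x_k).$$

The first lemma is a form of the familiar fact that Newton iterates stay on one side of a convex equation [9].

**Lemma 1 (The outer side is invariant)** *Along any trajectory,*

$$g_{k+1}=(1-\alpha_k)g_k+D_k,\qquad D_k\ge0, \tag{5}$$
$$\|h_{k+1}-(1-\alpha_k)h_k\|\le\beta\sqrt m\,D_k. \tag{6}$$

*A trajectory with $\alpha_k=1$ for some $k$ is exterior. For an exterior trajectory there is $\beta_1>0$ such that $\|h_k\|\le\beta_1g_k$ for all large $k$.*

**Proof:** By (1b), $\nabla h^Ts=-\alpha h$ and $\langle\nabla g,s\rangle=-\alpha g$. Assumption (A3) makes $g$ convex and bounds the absolute value of the integral Taylor remainder of each $[h]_i$ by $\beta D$. This proves (5) and (6).

If $\alpha=1$, then $\|\bar h\|\le\beta\sqrt m\,\bar g$, so $\bar g>0$ or $\bar h=0$. For the last claim, choose $\beta_1\ge\beta\sqrt m$ so that the inequality holds at an index where $g>0$ or $h=0$. By (5) and (6) it then holds at all later indices. □

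**Lemma 2** *Along a convergent exterior trajectory, let $v$ denote $e_k$ or $d_k$, and let $M_k$ be bounded matrices. Then*

$$\|v-Pv\|=O(g_k)+o(|v|),\qquad\langle v,M_kv\rangle=\langle Pv,M_kPv\rangle+o(|v|^2+g_k), \tag{7}$$
$$f_{\rho^*}(x_k)-f_{\rho^*}(x^*)=\tfrac12|e_k|^2-g_k+o(|e_k|^2+g_k), \tag{8}$$
$$D_k=\tfrac12\alpha_k^2\big(\langle Pd_k,CPd_k\rangle+o(|d_k|^2+g_k)\big). \tag{9}$$

**Proof:** We have $A^Te=h+o(\|e\|)$ and $A^Td=-h+o(\|d\|)$. By (A2) and Lemma 1, $\|v-Pv\|=O(g)+o(\|v\|)$. Hence $\|v\|=O(|v|+g)$, and the first part of (7) follows. The second part follows from $g\to0$ and $2g|v|\le\sqrt g\,(|v|^2+g)$.

For (8) and (9), apply (7) to the expansions $L(x)-L(x^*)=\frac12\langle e,He\rangle+o(\|e\|^2)$ and $D=\frac12\langle s,Cs\rangle+o(\|s\|^2)$. □

**Lemma 3** *Along a convergent regular exterior trajectory with $\rho_k\to\rho^*$,*

$$\Delta_k=g_k-g_{k+1}-\alpha_k\langle Pd_k,N_kPd_k\rangle+\tfrac12\alpha_k^2|d_k|^2+\alpha_k\,o(|d_k|^2+g_k). \tag{10}$$

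**Proof:** Let $L_k=f_{\rho_k}+g$. Equation (1a) reads $Nd-\nabla h\,(\hat y-y^*)=-\nabla L_k(x)$. Both $\nabla L_k(x_k)$ and $h_k$ tend to zero, so $\hat y_k\to y^*$. Therefore

$$\langle\nabla L_k(x),d\rangle=-\langle d,Nd\rangle-\langle\hat y-y^*,h\rangle=-\langle d,Nd\rangle+o(g).$$

The Hessian of $L_k$ is $H+o(1)$ on the segment $[x,\bar x]$. Expand $L_k$ to second order, apply (7), and subtract $\bar g-g$. □

**Lemma 4 (Contribution of the penalty term)** *Along an exterior run with $\sigma_k\|h_k\|\to0$,*

$$\Delta_k\le o(\alpha_kg_k+D_k). \tag{11}$$

**Proof:** By (4), $\Delta\le\sigma(\|h\|^2-\|\bar h\|^2)\le2\sigma\|h\|\,\|h-\bar h\|$. Lemma 1 gives $\|h-\bar h\|=O(\alpha g+D)$. □

## 5 Convergence for a fixed barrier parameter

The best known way in which a merit function slows Newton's method is the Maratos effect [8]. See Yuan [15] for an example of merely linear convergence, and [2, 7] for recent discussions. There a good step is rejected because it increases a nonsmooth merit function.

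The mechanism here is different. By (8), a step that is too good lands below the optimal value, and the safeguard prevents the iterates from climbing back. A convergent run is therefore confined, asymptotically, to the thin region $0\le g\le\frac12|e|^2$.

In this section $\rho_k=\rho^*$ for all $k$.

### 5.1 Arbitrary directions

**Theorem 1** *Every convergent exterior run with $\rho_k=\rho^*$ satisfies*

$$R\ \ge\ \min\left\{\frac{\sqrt\chi}{1+\sqrt\chi},\ \frac1\Gamma\right\}.$$

**Proof:** Suppose that $R<1/\Gamma$. Since $h_k=O(\|e_k\|)$, the series $\sum\sigma_k\|h_k\|$ converges. Put $E_k=\sup_{j\ge k}|e_j|$ and $G_k=\sup_{j\ge k}g_j$.

By (4), $\Delta_j\le\sigma_j\|h_j\|^2$. Summing and using Lemma 1, we get

$$f_{\rho^*}(x^*)-f_{\rho^*}(x_k)\le\beta_1G_k\sum_{j\ge k}\sigma_j\|h_j\|=o(G_k).$$

Insert (8) and take the supremum over all indices from $k$ on. This gives $G_k\le\frac12E_k^2+o(E_k^2+G_k)$, and hence

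$$G_k\le(\tfrac12+o(1))E_k^2 .$$

In particular $E_k>0$. Otherwise $G_k$ would vanish for large $k$ as well, and by (7) the run would be eventually constant.

By (5) and (9), $2g_{k+1}\ge\chi|s_k|^2-o(|s_k|^2+g_k)$. Since $|s_k|\le2E_k$, it follows that $\sqrt\chi\,|s_k|\le E_{k+1}+o(E_k)$. Therefore

$$E_k\le E_{k+1}+|s_k|\le(1+\chi^{-1/2})E_{k+1}+o(E_k).$$

Thus $\liminf E_{k+1}/E_k\ge\sqrt\chi/(1+\sqrt\chi)$. As $E_k=O(r^k)$ for every $r\in(R,1)$, the theorem follows. □

**Remark 5.1** *Condition (4) entered only through the upper bound on $\Delta_j$. The proof therefore covers free switching, with no common safeguard, among merit functions $f_{\rho^*}+\sigma_k\psi_k$ with $0\le\psi_k\le\|h\|^{1+a}$ and $a>0$. One replaces $1/\Gamma$ by $\Gamma^{-1/a}$.*

### 5.2 Directions close to the Newton direction

Let $\tau^*=\min\{2,1+\sqrt\chi\}$. Consider matrices that satisfy, uniformly for $u\in\mathcal T$,

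$$(1-o(1))|u|^2\le\langle u,N_ku\rangle\le(\tau+o(1))|u|^2. \tag{12}$$

If $N_k\to H$, this holds with $\tau=1$.

**Theorem 2 (No convergence with a bounded penalty parameter)** *Consider a convergent regular exterior run with $\rho_k=\rho^*$. If (12) holds with $1\le\tau<\tau^*$, then $\limsup\sigma_k\|h_k\|>0$. In particular, $\{\sigma_k\}$ is unbounded.*

**Proof:** Suppose that $\sigma_k\|h_k\|\to0$. We first estimate the direction. We then show that the run stays in the thin region, and finally that it must leave it.

*The direction.* System (1) gives $Nd-\nabla h\,(\hat y-y^*)=-He+o(\|e\|)$ and $\|d\|+\|\hat y-y^*\|=O(\|e\|)$. Apply $P$, and use $PA=0$ and (7), to obtain

$$Pd=-KPe+O(g)+o(|e|),\qquad K=(PN|_{\mathcal T})^{-1}PH|_{\mathcal T}.$$

The operator $K$ is self-adjoint for the inner product that $H$ defines on $\mathcal T$. By (12), its eigenvalues lie in $[1/\tau-o(1),1+o(1)]$. Hence, for some $\beta_2>0$,

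$$|\bar e|\le(1-\alpha/\tau)|e|+\alpha\big(\beta_2g+o(|e|)\big),\qquad|d|\ge|e|/\tau-\beta_2g-o(|e|). \tag{13}$$

*Confinement.* Put $W=|e|+2\beta_2g$. Then $D=O(\alpha^2W^2)$. Since $\tau<2$, relations (5) and (13) give $\bar W\le(1-\alpha/3)W$ for large $k$. Consequently $\alpha W^2\le3(W^2-\bar W^2)$. Summing this and (5) yields

$$\sum_{j\ge k}D_j=O(W_k^2),\qquad\sum_{j\ge k}\alpha_jg_j=g_k+\sum_{j\ge k}D_j .$$

Summing (11) now gives $f_{\rho^*}(x^*)-f_{\rho^*}(x_k)\le o(g_k+|e_k|^2)$. By (8),

$$g_k\le(\tfrac12+o(1))|e_k|^2. \tag{14}$$

The sequence $W_k$ is eventually nonincreasing and the run is not eventually constant, so $W_k>0$ for large $k$. By (14), $|e_k|>0$ as well.

*Escape.* Put $q=2g/|e|^2$, so that $q\le1+o(1)$ and $g=o(|e|)$. By (9) and (13), $2D/|e|^2\ge\alpha^2(\chi/\tau^2-o(1))$. Thus $g_k>0$ for large $k$, and

$$\frac{2\bar g}{|e|^2}\ge q\Big(1-\alpha+\frac{\chi\alpha^2}{\tau^2}-o(\alpha)\Big),\qquad\frac{|\bar e|^2}{|e|^2}\le\Big(1-\frac\alpha\tau\Big)^2+o(\alpha)\le1 .$$

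The leading terms differ by

$$1-\alpha+\frac{\chi\alpha^2}{\tau^2}-\Big(1-\frac\alpha\tau\Big)^2=\frac{\alpha}{\tau^2}\big[\tau(2-\tau)+\alpha(\chi-1)\big].$$

The bracket is affine in $\alpha$. Its values at $0$ and $1$ are $\tau(2-\tau)$ and $\chi-(\tau-1)^2$, and both are positive because $\tau<\tau^*$. Hence $\bar q\ge(1+c\alpha)q$ for some $c>0$ and all large $k$.

Finally $\sum\alpha_k=\infty$, since $\bar g\ge(1-\alpha)g$ and the positive numbers $g_k$ tend to zero. So $q_k\to\infty$, which contradicts (14). □

## 6 Convergence for a varying barrier parameter

Changing $\rho$ changes the function in (4), and this can release the iterates. Without a safeguard, suitable updates give superlinear convergence, as shown by El-Bakry et al. [5], Yamashita and Yabe [14], and Gould et al. [6]. We now allow any sequence $\rho_k\to\rho^*$. The case $\rho^*=0$ describes a complete PDIP calculation.

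**Theorem 3 (No superlinear convergence)** *Consider a convergent regular exterior run with $\rho_k\to\rho^*$. If $\sigma_k\|h_k\|\to0$, there is $\nu_0>0$ such that $g_{k+1}\ge\nu_0g_k>0$ for all large $k$. Consequently, $R>0$ whenever $\Gamma<\infty$.*

**Proof:** Relations (9)–(11) give

$$g-\bar g\le\alpha\langle Pd,NPd\rangle-\tfrac12\alpha^2|d|^2+\alpha\,o(|d|^2+g). \tag{15}$$

If $\alpha\le\frac12$, then $\bar g\ge g/2$ by (5). If $\alpha>\frac12$, then (9) and $D\le\bar g$ give $|d|^2\le O(\bar g)+o(g)$, and (15) gives $g=O(\bar g)$. So $\bar g\ge\nu_0g$ for some $\nu_0>0$ and all large $k$.

There are arbitrarily large $k$ with $d_k\ne0$. At such an index either $g>0$, or else (7) and (9) give $\bar g=D>0$. Hence $g_k>0$ from some index on.

If $R=0$ and $\Gamma<\infty$, then $\sigma_k\|h_k\|\to0$. Since $g_k=O(\|e_k\|)$, the first part gives $R\ge\nu_0$, a contradiction. □

For Newton directions we can identify the exact constant. Define $\nu(t)$ for $t>0$ by

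$$1-\nu(t)=\max_{0<\alpha\le1}\frac{2-\alpha}{t+2/\alpha-1}. \tag{16}$$

The reciprocal of the fraction is $t/(2-\alpha)+1/\alpha$. It is least at $\alpha=\min\{1,2/(1+\sqrt t)\}$, so

$$\nu(t)=\frac t{1+t}\quad(t\le1),\qquad\nu(t)=1-\frac2{(1+\sqrt t)^2}\quad(t\ge1).$$

The next two lemmas show that the relevant curvature is the one along the central path.

**Lemma 5** *As $(x,\rho,N)\to(x^*,\rho^*,H)$, the solution of (1) satisfies*
$$d=x(\rho)-x+o(\|x(\rho)-x\|).$$

**Proof:** Put $v=x-x(\rho)$. Then $\nabla f_\rho(x)-\nabla h(x)y(\rho)=Nv+o(\|v\|)$ and $h(x)=\nabla h(x)^Tv+o(\|v\|)$. So $(d+v,\hat y-y(\rho))$ solves a system with the matrix of (1) and a right-hand side $o(\|v\|)$. □

**Lemma 6 (Alignment with the central path)** *Let $p\ne0$, and let $Q$ be the orthogonal projector onto $p^\perp$. Consider a run as in Theorem 3 with $\sigma_k\|h_k\|\to0$ and $N_k\to H$. There are numbers $\omega_k\ge0$ such that*

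$$\|Qd_k\|\le\omega_k\sqrt{g_k}+o(\|d_k\|),\qquad\sum_{j\le k}\alpha_j\omega_j=o(k).$$

**Proof:** Near $x^*$, the equation $\langle p,x-x(\rho)\rangle=0$ defines a $C^1$ function $\rho=\varrho(x)$. The map $\pi(x)=x-x(\varrho(x))$ is $C^1$, vanishes on the central path, and has derivative $Q$ at $x^*$. By Lemma 5,

$$0=\pi(x(\rho_k))=\pi(x_k)+Qd_k+o(\|d_k\|).$$

This proves the first claim with $\omega_k=\|\pi(x_k)\|/\sqrt{g_k}$ for large $k$, and $\omega_k=0$ for the earlier indices. It also gives

$$\pi(\bar x)=\pi(x)+\alpha Qd+o(\alpha\|d\|)=(1-\alpha)\pi(x)+o(\alpha\|d\|).$$

By (7), (9) and Theorem 3, $\alpha^2\|d\|^2=O(D+g)=O(\bar g)$. Divide the last display by $\sqrt{\bar g}$ and use $\bar g\ge(1-\alpha)g$. We obtain

$$\bar\omega\le\sqrt{1-\alpha}\;\omega+o(1)\le(1-\alpha/2)\,\omega+o(1).$$

Summation proves the second claim. □

**Theorem 4 (Newton directions)** *Let $p\ne0$. Every convergent regular exterior run with $\rho_k\to\rho^*$ and $N_k\to H$ satisfies*

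$$R\ \ge\ \min\Big\{\sqrt{\nu(\chi_c)},\ \frac1\Gamma\Big\}.$$

**Proof:** Suppose that $R<1/\Gamma$, so that $\sigma_k\|h_k\|\to0$. We first bound the rate of $g_k$ and then that of $e_k$.

Fix a small $\delta>0$ and put $t=(\chi_c-\delta)/(1+\delta)$. The quadratic form of $C-\chi_cH$ vanishes at $p$, and $Pd-PQd$ is a multiple of $p$. So the value of this form at $Pd$ is $O(|d|\,\|Qd\|+\|Qd\|^2)$. By (9) and Lemma 6 there is $\delta_1>0$ such that, for all large $k$ with $\omega_k\le\delta_1$,

$$(\chi_c-\delta)|d|^2\le2D/\alpha^2+\delta g .$$

Since $N_k\to H$, inequality (15) gives, for large $k$,

$$g-\bar g\le(1+\delta)\,\alpha(1-\alpha/2)|d|^2+\delta g .$$

Together these imply

$$t(g-\bar g)\le(2/\alpha-1)D+\delta(1+t)g .$$

Substitute $D=\alpha g-(g-\bar g)$ from (5), and divide by $t+2/\alpha-1\ge1+t$. By (16),

$$\bar g\ge(\nu(t)-\delta)\,g. \tag{17}$$

By (5), inequality (17) also holds whenever $\alpha\le1-\nu(t)$. At each remaining large index, $\alpha_k\omega_k\ge\delta_1(1-\nu(t))$. Lemma 6 shows that only $o(k)$ of the first $k$ indices are of this kind, and at them $\bar g\ge\nu_0g$. Multiplying these bounds and letting $\delta\to0$ gives

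$$\liminf_k g_k^{1/k}\ge\nu(\chi_c).$$

Now suppose that $R^2<\nu(\chi_c)$. Then $D_k=O(\|s_k\|^2)=o(g_k)$. Since $\limsup g_k^{1/k}\le R<1$, there is $c>0$ such that $g-\bar g\ge cg$ infinitely often. At these indices (5) gives $\alpha\ge c$, so (9) gives $|d|^2=o(g)$. Then (15) gives $g-\bar g\le o(g)$, a contradiction. □

## 7 Sharpness of the bounds

### 7.1 The constants

The runs constructed here use $H$. Their purpose is to show that the bounds cannot be raised.

**Lemma 7** *Consider a convergent regular trajectory with $\alpha_k=\alpha$, $N_k=N$ and $\rho_k\to\rho^*$. Suppose that $s_k=t_k(u+o(1))$, where $u\in\mathcal T$, $|u|=1$ and $t_{k+1}/t_k\to r\in(0,1)$. Let $\chi_u=\langle u,Cu\rangle$ and $\tau=\langle u,Nu\rangle\ge1$. If*

$$\chi_u(1-r^2)<(2\tau/\alpha-1)(\alpha-1+r^2), \tag{18}$$

*then, for any $\sigma\ge0$, some tail of the trajectory is an exterior run with $\sigma_k=\sigma$ and $R=r$.*

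**Proof:** Condition (18) implies $1-\alpha<r^2$. We have

$$\bar h=(1-\alpha)h+O(t_k^2),\qquad \bar g=(1-\alpha)g+(\tfrac12\chi_u+o(1))t_k^2 .$$

After division by $t_{k+1}^2$, both recursions are contractive. Hence $h_k=O(t_k^2)$ and

$$g_k/t_k^2\to G=\frac{\chi_u}{2(\alpha-1+r^2)}>0 .$$

So every tail is exterior. By (10), $\Delta_k/t_k^2\to(1-r^2)G-\tau/\alpha+\frac12$, which is negative by (18). The penalty terms are $O(t_k^4)$, so (4) holds for large $k$. Finally, $e_k=-\sum_{j\ge k}s_j$ gives $R=r$. □

**Theorem 5** *There is a convergent regular exterior run of each of the following kinds.*

*(a) For any $\tau>\tau^*$: one that satisfies (12), with $\rho_k=\rho^*$ and constant $\sigma_k$. If $\tau>1+\sqrt\chi$, it can be chosen with unit stepsizes and $R=1-1/\tau$.*

*(b) If $p\ne0$, for any $r\in(\sqrt{\nu(\chi_c)},1)$: one with $N_k=H$, $\rho_k\downarrow\rho^*$, constant $\sigma_k$ and $R=r$.*

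*(c) For any $\Gamma\in(1,\infty)$: one with $N_k=H$, $\sigma_k=\sigma_0\Gamma^k$ and $R=1/\Gamma$. Here $\rho_k$ may be taken equal to $\rho^*$ or strictly decreasing to it.*

*Thus $\tau^*$ is the exact threshold in Theorem 2. For finite $\Gamma$, the bounds of Theorems 1 and 4 are the infima of $R$ over the respective runs with growth rate at most $\Gamma$.*

**Proof:** (a) Let $u$ attain the minimum in (3), and take $N=H+(\tau-1)(Hu)(Hu)^T$. This matrix satisfies (12). Write $e=tu+v$ with $t=\langle Hu,e\rangle$. Then $Nu=\tau Hu$ and $Nv=Hv$, so linearizing (1) gives $d=-(t/\tau)u-v+o(\|e\|)$ as $e\to0$.

With a constant stepsize $\alpha$ and $r=1-\alpha/\tau$, we have

$$\bar t=rt+o(\|e\|),\qquad\bar v=(1-\alpha)v+o(\|e\|).$$

Since $1-\alpha<r<1$, the set $\{\|v\|\le t,\ 0<t\le t_0\}$ is invariant for small $t_0$. In it, $t_k\to0$, $v_k/t_k\to0$ and $t_{k+1}/t_k\to r$. Hence $s_k=-(1-r)t_k(u+o(1))$.

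For this $r$, condition (18) reduces to $\alpha(\chi-1)<\tau(\tau-2)$. It holds with $\alpha=1$ if $\tau>1+\sqrt\chi$, and with small $\alpha$ if $\tau>2$. Lemma 7 applies. As $\tau\downarrow1+\sqrt\chi$, the factor $1-1/\tau$ tends to $\sqrt\chi/(1+\sqrt\chi)$.

(b) Let $\alpha$ attain the maximum in (16) for $t=\chi_c$. Then $r^2>\nu(\chi_c)$ is exactly (18) with $\tau=1$ and $\chi_u=\chi_c$. In particular $1-\alpha<r$.

Take $\rho_k=\rho^*+t_k$ with $t_k=t_0r^k$. By Lemma 5,

$$\bar e=(1-\alpha)e+\alpha t_kp+o(\|e\|+t_k). \tag{19}$$

For $e_0=0$ and small $t_0>0$, induction gives $e_k=O(t_k)$. It follows that $e_k/t_k\to\alpha p/(r-1+\alpha)$. So $s_k/t_k$ tends to a nonzero multiple of $p$, and Lemma 7 applies.

(c) Take $\alpha=1-1/\Gamma$ and $\rho_k=\rho^*+t_k$, where $t_k=t_0\Gamma^{-k}$ and $t_0\ge0$ is small. Start near $x^*$ with $g_0>0$. This is possible because (A3) implies $y^*\ne0$, so that $\nabla g(x^*)\ne0$.

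By (19), the iterates converge with $R\le1/\Gamma$. By (5), $g_k\ge\Gamma^{-k}g_0$. Hence $R=1/\Gamma$, and $\|h_k\|\ge c\,\Gamma^{-k}$ for some $c>0$. All terms of second order in $(e_k,e_{k+1},t_k)$ are therefore $o(\|h_k\|)$, which gives

$$\bar h=h/\Gamma+o(\|h\|),\qquad\Delta=O(\|h\|).$$

The penalty term falls by at least $\sigma_0c\,(1-\Gamma^{-2}-o(1))\|h\|$. For large $\sigma_0$, condition (4) thus holds on a tail. □

### 7.2 Active bounds

The assumption $x^*>0$ cannot be removed from Section 6. The local iteration below is standard [6, 14]; we only add that it respects the safeguard.

**Theorem 6** *Let $f,h$ be $C^3$ near a KKT point $w^*$ of (NLPIP) that satisfies linear independence of the active constraint gradients, strict complementarity and second order sufficiency. Suppose that $a\ge1$ bounds are active. Fix $\sigma\ge0$ and $\gamma\in(1,2)$. Let $\rho_k=\rho_{k-1}^\gamma$ with $\rho_{-1}>0$ sufficiently small, and start at the central point for $\rho_{-1}$. Then full Newton steps for $F(\cdot\,;\rho_k)=0$ keep $x,z>0$, satisfy (4) with $\sigma_k=\sigma$, and converge with $R=0$.*

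**Proof:** The Jacobian of $F$ at $w^*$ is nonsingular [5], so there is a smooth central path $w(\rho)$ with $w(0)=w^*$. The estimates below are uniform as $\rho_{k-1}\to0$.

If $\|w_k-w(\rho_{k-1})\|\le\rho_{k-1}$, the quadratic estimate for Newton's method gives

$$w_{k+1}=w(\rho_k)+O(\rho_{k-1}^2)=w(\rho_k)+o(\rho_k).$$

By induction this holds for all $k$. The components of $x(\rho)$ and $z(\rho)$ that vanish at $\rho=0$ have positive derivatives there, so $x_k,z_k>0$.

Differentiating the complementarity equations gives $\langle z^*,x'(0)\rangle=a$. Hence $f(x(\rho))=f(x^*)+a\rho+o(\rho)$, and

$$f(x_{k+1})-f(x_k)=-(a+o(1))\rho_{k-1}.$$

The barrier term changes by $O(\rho_k|\log\rho_k|)$, and the penalty term increases by at most $O(\rho_k^2)$. Both are $o(\rho_{k-1})$, which proves (4). Finally, $\|w_k-w^*\|=O(\rho_{k-1})$ gives $R=0$. □

## 8 An example for PDIP

For $\lambda>0$, consider (NLPIP) with $n=2$ and

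$$h(x)=\tfrac12(\|x\|^2-25),\qquad f(x)=-3[x]_1-4[x]_2+(1-\lambda)h(x). \tag{20}$$

The solution is $x^*=(3,4)$, with $y^*=-\lambda$, $H=I$ and $C=\lambda I$. Assumptions (A1)–(A3) hold with $\rho^*=0$ on the whole positive orthant. Since $(1/3,1/4)$ is not parallel to $(3,4)$, we have $p\ne0$. Hence $\chi=\chi_c=\lambda$. Table 1 lists the constants for a bounded penalty parameter. Both R-factors tend to one as $\lambda\to\infty$.

| $\lambda$ | Best $R$ in Theorem 1 | $\tau^*$ in Theorem 2 | Best $R$ in Theorem 4 |
|---|---|---|---|
| $1/4$ | $1/3$ | $3/2$ | $1/\sqrt5$ |
| $1$ | $1/2$ | $2$ | $1/\sqrt2$ |
| $9$ | $3/4$ | $2$ | $\sqrt{7/8}$ |

Table 1: Sharp constants for problem (20)

**Corollary 8.1** *Apply the algorithm of [11] to (20) with $\lambda=1$, using exact Hessians and the safeguard (22b) of that paper. Start at any $x_0>0$ with $\|x_0\|>5$, and disable termination.*

*(i) If $\rho>0$ is held fixed, the iterates do not converge to a solution of $F(w;\rho)=0$.*

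*(ii) If $\rho_k\to0$ by any rule and $w_k$ converges to the primal-dual solution, then $R\ge1/\sqrt2$.*

**Proof:** If a line search fails, there is nothing to prove. Otherwise $\bar h=(1-\alpha)h+\frac12\|s\|^2$, and $s\ne0$ whenever $h\ne0$. So $h_k>0$ for all $k$.

Suppose that $w_k$ converges as in (i) or (ii). Stationarity makes the limiting equality multiplier negative. Hence (A1)–(A3) hold at the limit, the run is convergent and exterior, and $N_k\to H$.

Eventually $\|h_k\|^2$ is below the switching tolerance $\epsilon_h$. From then on, Algorithm 2 of [11] can raise the penalty parameter only to a fixed affine function of $\|\hat y_k\|_1$, which is bounded. So $\{\sigma_k\}$ is bounded. Theorem 2 gives (i), and Theorem 4 gives (ii). □

**Remark 8.1** *The conclusion of [11, Theorem 2] therefore fails from starting points arbitrarily close to the solution. There is a gap in the descent property stated in [11, Corollary 8.1]. For the branch that freezes $\sigma$ near feasibility, descent is proved only when $h=0$ [11, Lemma 11]. That branch is also entered when $0<\|h\|^2\le\epsilon_h$.*

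**Remark 8.2** *The restriction to exterior runs is needed. Take $\lambda=1$, $\rho_k=0$ and $x_k=t_kx^*$ with $0<t_k<1$. The radial direction satisfying (1b) overshoots $x^*$, so some $\alpha_k<1$ gives $1-t_{k+1}=(1-t_k)^2$. Both $f$ and $h^2$ decrease. This run converges quadratically, but it never takes a unit step.*

## 9 Conclusions

Under (A1)–(A3), a single unit step puts the iterates on the outer side of the constraints for good. A monotone quadratic penalty safeguard with a bounded parameter then limits the method to linear convergence at best, whatever other merit functions it switches among. This holds for all directions satisfying the linearized constraints when the barrier parameter is fixed, and for regular directions when it varies. The best factors and the threshold for convergence are explicit functions of a curvature ratio. Superlinear convergence requires the penalty parameter to outgrow every exponential along a subsequence.

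The results are asymptotic and do not exclude termination at a prescribed tolerance. We have not decided the borderline case $\tau=\tau^*$, nor the exact factor in Theorem 4 when $p=0$.
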